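\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\TV}{\operatorname{TV}}

\begin{document}

\title{On the largest dimension that can be estimated\\ from a sparse random geometric graph}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Consider a random geometric graph on $n$ points drawn from an unknown isotropic log-concave density on $\R^d$, with edge probability $p=n^{-\gamma}$, $1<\gamma<3/2$. Atamanchuk, Devroye and Lugosi showed that a fixed dimension $d$ can be recovered from such a graph, and asked how edge density and sample size limit the estimation of a large $d$. We show that the limit is $d\sim\gamma\log n/\log\log n$. Below it their estimate is uniformly consistent. Above it no estimate is, and theirs still has the best possible error exponent. If the density is known to be standard normal, all dimensions $d=o(\log n)$ can be recovered. The lower bound comes from an example: for every $k$, there are isotropic log-concave densities in many different dimensions whose random geometric graphs on $k$ vertices have exactly the same distribution.
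\end{abstract}

\section{Introduction}

To fit a geometric model to a network, one has to choose the dimension of the space. This paper is about how large that dimension can be before a sparse network stops revealing it.

Draw $X_1,\ldots,X_n$ independently from a density $f$ on $\R^d$, and join $i$ and $j$ if $\|X_i-X_j\|\le r$. Only the edge indicators $\xi_{ij}$ are observed. Let $w_d$ be the probability that two independent uniform points of the unit ball of $\R^d$ are within distance one of each other. Atamanchuk, Devroye and Lugosi \cite{ADL} proposed the estimate
\[
\Delta_n=\operatorname*{argmin}_{d\ge1}|W-w_d|,\qquad
W=\frac{\sum_{i<j<l}\xi_{li}\xi_{lj}\xi_{ij}}{\sum_{i<j<l}\xi_{li}\xi_{lj}} .
\]
For fixed $d$ and $f$ with $\int f^5<\infty$, they proved that it is consistent if $r\to0$ and $n^{3/2}r^d\to\infty$. This includes graphs whose mean degree is a negative power of $n$.

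They also remarked that their estimates cannot be expected to work when $d\gg\log n/\log\log n$, and asked for the exact tradeoff between edge density and sample size. The remark is based on the bound $w_d-w_{d+1}\ge d^{-(d+o(d))/2}$. The true gap is $(3/4)^{d/2+o(d)}$, so the sampling error of $W$ is harmless for all $d=o(\log n)$. We show that there is a barrier at $\log n/\log\log n$ all the same. It is caused by not knowing $f$, and it applies to every estimate.

When $d$ grows, the question needs a class of densities in which the dimension is unambiguous. We take the class $\F_d$ of \emph{isotropic log-concave} densities on $\R^d$, that is, log-concave densities with mean zero and identity covariance. Such a density is equally spread out in all directions and does not oscillate. For $f\in\F_d$ and $0<p<1$, a unique radius $r$ gives edge probability $p$. We denote the resulting graph by $G_n(f,p)$. Our main result is the following.

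\begin{theorem}\label{thm:main}
Let $p=n^{-\gamma+o(1)}$ with $1<\gamma<3/2$, and let $D_n\sim\beta\log n/\log\log n$ be integers, with $\beta>0$. The suprema below are over all $d\le D_n$ and $f\in\F_d$.
\begin{itemize}
\item[(i)] If $\beta<\gamma$, then $\sup\PP\{\Delta_n\ne d\}\to0$.
\item[(ii)] If $\beta>\gamma$ and $0<\epsilon<1-\gamma/\beta$, then every estimate $\hat d_n$, even one that knows $p$, satisfies
\[
\sup\PP\left\{|\hat d_n-d|>D_n^{1-\gamma/\beta-\epsilon}\right\}\to1,
\]
while $\sup\PP\{|\Delta_n-d|>D_n^{1-\gamma/\beta+\epsilon}\}\to0$.
\end{itemize}
\end{theorem}

Thus, at this edge density, $d^{(1/\gamma+o(1))d}$ vertices are necessary and sufficient to identify all dimensions up to $d$. Theorem \ref{thm:main} follows from two bounds, which show that the relevant quantity is $d\,p^{1/d}$.

\begin{theorem}\label{thm:upper}
There is a universal constant $C$ with the following property. Let $D_n=o(\log n)$ and $p\ge n^{-\gamma}$ for some fixed $\gamma<3/2$. Then, with probability tending to one uniformly over $d\le D_n$ and $f\in\F_d$,
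\[
|\Delta_n-d|\le C\,d\,p^{1/d}\log(2d),
\qquad\text{and}\qquad
\Delta_n=d\ \text{ if }\ d\,p^{1/d}\le 1/C .
\]
\end{theorem}

\begin{theorem}\label{thm:example}
For every integer $k\ge2$ and $\epsilon\in(0,1)$ there is $c>0$ with the following property. Let $p^{1/d}\le c$, and let $m$ be an integer with $1\le m\le d^{1-\epsilon}p^{1/d}$. Then there are densities $f_\ell\in\F_{d+\ell}$, $0\le\ell\le m$, such that the graphs $G_k(f_\ell,p)$ all have the same distribution. Moreover, for all $n$ and $\ell$, the total variation distance satisfies
\[
\TV\big(G_n(f_0,p),G_n(f_\ell,p)\big)\le 8n\left(12\cdot4^{d+m}np\right)^k .
\]
\end{theorem}

The densities in Theorem \ref{thm:example} share one radius, and each is within $O(d^{-A})$ of the standard normal density in $L^1$, for every fixed $A$. The idea is that in high dimensions the edges of a sparse graph come from the top of the density. The top has very little mass, so it hardly affects the covariance. Log-concavity allows it to be as thin as about $m/d$ in $m$ directions, whereas the endpoints of an edge differ by about $p^{1/d}$ in a typical direction. This hides $m$ dimensions approximately. However, the graph reveals the probabilities of small subgraphs with relative error $d^{-\Theta(d)}$, so most of the work goes into making these probabilities agree exactly.

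The lower bound in Theorem \ref{thm:main} uses $\gamma>1$. We do not know the largest estimable dimension when the mean degree is constant or growing.

Section \ref{sec:geo} states a geometric lemma, from which Section \ref{sec:est} derives Theorem \ref{thm:upper}. The densities of Theorem \ref{thm:example} are defined in Section \ref{sec:dens}. We analyze their graphs on $k$ vertices in Section \ref{sec:small}, and pass to $n$ vertices in Section \ref{sec:large}. Two lemmas are proved in the Appendix.

\subsection*{Related literature}

The closest work is \cite{ADL}. The constant $w_d$ and its exponential decay appear already in Dall and Christensen \cite{DC}.

Growing dimensions have mainly been studied for a known distribution of the points. For dense graphs on the sphere, Bubeck, Ding, Eldan and R\'acz \cite{BDER} estimate $d$ when $n\gg d$, which is optimal by a result of Eldan \cite{Eld}. Friedrich, G\"obel, Katzmann and Schiller \cite{FGKS} use clustering coefficients to recover any $d=o(\log n)$ in a weighted model on the torus with the maximum norm.

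A different problem is to tell a geometric graph from an Erd\H{o}s--R\'enyi graph. See Hunter, Milojevi\'c and Sudakov \cite{HMS} and Du, Mao, Sun, Wu and Xu \cite{DMSWX} for recent results on the sphere, and Eldan and Mikulincer \cite{EM} for anisotropic normal distributions.

Matching moments is a standard route to statistical lower bounds, surveyed by Wu and Yang \cite{WY}. Other borrowed ideas are credited where they are used.

\section{A geometric lemma}\label{sec:geo}

For a density $f$ and a radius $r$, write
\[
\rho=\sup_x\PP\{\|X_1-x\|\le r\},\qquad
p_\wedge=\E\,\xi_{12}\xi_{13},\qquad
p_\triangle=\E\,\xi_{12}\xi_{13}\xi_{23}.
\]
The bias of $W$ is measured by $\Lambda=|\log(p_\triangle/(w_d\,p_\wedge))|$. The next lemma is proved in the Appendix.

\begin{lemma}\label{lem:geo}
There are universal constants $c,C>0$ such that for all $f\in\F_d$ and $0<p<1$:
\begin{itemize}
\item[(i)] $\min(1,r/\sqrt d)\le Cp^{1/d}$, \ $\rho\le4^dp$, \ and \ $p^2\le p_\wedge\le5^dp_\triangle$;
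\item[(ii)] $\Lambda\le C\,d\,p^{1/d}\log(2d)$;
\item[(iii)] if $d\,p^{1/d}\le c$, then $\Lambda\le C\,d\,p^{1/d}$.
\end{itemize}
\end{lemma}

\subsubsection*{On distance vectors.}
The \emph{distance vector} of points $x_1,\ldots,x_j$ is $z(x)=(\|x_u-x_v\|^2)_{u<v}\in\R^{\binom j2}$. If the coordinates are split into blocks, it is the sum of the distance vectors of the blocks. For $z\in\R^{\binom j2}$, let $\Gamma(z)$ be the matrix, in an orthonormal basis, of the quadratic form $-\sum_{u<v}a_ua_vz_{uv}$ on $\{a\in\R^j:\sum a_u=0\}$. For $z=z(x)$ this form equals $\|\sum a_ux_u\|^2$. The map $\Gamma$ is a linear isomorphism onto the symmetric matrices, and the set of all distance vectors is the convex cone $\K=\{z:\Gamma(z)\succeq0\}$.

For $j$ independent $\mathcal N(0,vI_N)$ points with $N\ge j$, the distance vector is independent of the centroid and has the Wishart density, proportional to
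\begin{equation}\label{eq:wishart}
\det\Gamma(z)^{(N-j)/2}\,e^{-\tr\Gamma(z)/(2v)},\qquad z\in\K .
\end{equation}
This density is log-concave. We also use Pr\'ekopa's theorem that convolutions of log-concave functions are log-concave.

\section{Analysis of the estimate}\label{sec:est}

By \cite[Lemma 3]{ADL}, $w_d$ is strictly decreasing and
\[
w_d=\frac32\cdot\frac{\int_{1/2}^1(1-t^2)^{(d-1)/2}\,dt}{\int_0^1(1-t^2)^{(d-1)/2}\,dt}.
\]
As $d\to\infty$ the two integrals concentrate at $t=1/2$ and $t=0$, so $w_{d+1}/w_d\to\sqrt3/2$. Hence $w_{d+1}\le aw_d$ for all $d$ and some $a<1$.

If $\Delta_n>d$, then $W\le\frac12(w_{\Delta_n-1}+w_{\Delta_n})\le(\frac{1+a}2)^{\Delta_n-d}w_d$. If $\Delta_n<d$, then $W\ge\frac12(w_{\Delta_n}+w_{\Delta_n+1})\ge(\frac2{1+a})^{d-\Delta_n}w_d$. So whenever $W>0$,
\begin{equation}\label{eq:round}
|\Delta_n-d|\le C|\log(W/w_d)| .
\end{equation}

\begin{proof}[Proof of Theorem \ref{thm:upper}]
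Let $Y$ be the numerator or the denominator of $W$. It is a sum of indicators indexed by triples, and disjoint triples are independent. Given the points of one triple, an overlapping triple with $i$ new vertices is connected with probability at most $\rho^i$. Thus $\operatorname{Var}Y\le C(1+n\rho)^2\,\E Y$, and Lemma \ref{lem:geo}(i) gives
\[
\frac{\operatorname{Var}Y}{(\E Y)^2}\le C\,80^d\left(\frac1{n^3p^2}+\frac1n\right)\to0 .
\]
Therefore $Wp_\wedge/p_\triangle\to1$ in probability, uniformly in $d$ and $f$. By \eqref{eq:round}, $|\Delta_n-d|\le C\Lambda+1/2$ with probability tending to one. The left side is an integer, so it is then at most $2C\Lambda$. Parts (ii) and (iii) of Lemma \ref{lem:geo} finish the proof.
\end{proof}

\subsubsection*{On a known density.}
The barrier of Theorem \ref{thm:main} disappears if the density is known to be standard normal.

\begin{proposition}
Let $p=n^{-\gamma+o(1)}$ with $0<\gamma<3/2$, and let $D_n=o(\log n)$. For standard normal $f$, there is an estimate, using $p$, that is consistent uniformly over $d\le D_n$.
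\end{proposition}

\begin{proof}
Let $r_d$ be the radius and $v_d$ the value of $p_\triangle/p_\wedge$ in dimension $d$. Choose the index $d\le D_n$ for which $v_d$ is closest to $W$. By the argument above, it suffices to show that $v_{d+1}/v_d\le a+o(1)$ when $d$ is constant and when $d\to\infty$ with $d\le D_n$. In the first case $v_d\to w_d$ by Lemma \ref{lem:geo}.

In the second case $r_d^2=o(d)$. Let $J$ be twice the area of the triangle $X_1X_2X_3$, divided by $r^2$. Given $\xi_{12}\xi_{13}=1$, we have $J\le1$, and by \eqref{eq:wishart} the density of $z(X)/r^2$ is proportional to $J^{d-3}e^{-O(r^2)}$. So $J\to1$ in conditional probability. If also $\xi_{23}=1$, then $J\le\sqrt3/2$. Raising $d$ by one at fixed $r$ multiplies the density by $J$, and hence multiplies $p_\triangle/p_\wedge$ by at most $\sqrt3/2+o(1)\le a+o(1)$.

Changing $r^2$ by $o(1)$ changes this density by a factor $1+o(1)$, so it remains to check that $r_{d+1}^2-r_d^2\to0$. The number $x=r_d^2/2$ is the $p$-quantile of $\chi^2_d$, which increases with $d$. For fixed $t>0$ and large $n$,
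\[
\PP\{\chi^2_{d+1}\le x+2t\}\ge\PP\{\chi_1^2\le t\}\,(1+t/x)^{d/2}e^{-t/2}\,p>p . \qedhere
\]
\end{proof}

\section{The proposed densities}\label{sec:dens}

Here and in Section \ref{sec:small} we work under the assumptions of Theorem \ref{thm:example}. Put
\[
\sigma=p^{1/d},\quad \eta=d^{-\epsilon},\quad s=\eta\sigma^2,\quad R=\sqrt m\log d,\quad M=\lceil(k^3+3)/\epsilon\rceil .
\]
Constants depend only on $k$ and $\epsilon$. Asymptotic statements refer to $\sigma\to0$, which forces $d\to\infty$, and are uniform in all other parameters. A quantity is \emph{negligible} if it is $O(d^{-A})$ for every fixed $A$. Note that
\begin{equation}\label{eq:scales}
d^{-2}\le s\le1,\qquad R^2/\sqrt s\le d^{1-\epsilon/2}\log^2d=o(d),\qquad d\,\eta^{M+1}\le d^{-k^3-2}.
\end{equation}
We write $\phi$ for the standard normal density in any dimension.

\subsubsection*{Two thin blocks.}
A block of type A is a vector of $M$ independent centered normal coordinates, and a block of type B is a vector of $M+1$ such coordinates. Their variances are, respectively,
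\[
s\sin^2\frac{\pi i}{M+1}\quad(1\le i\le M),
\qquad
s\sin^2\frac{\pi(i+1/2)}{M+1}\quad(0\le i\le M).
\]
For $1\le l\le M$, the function $\sin^{2l}t$ is a trigonometric polynomial of degree $l$ in $2t$. Its sum over $M+1$ equally spaced points of a period therefore does not depend on the starting point. So the two lists have the same power sums of orders $1,\ldots,M$.

The distance vector of $j$ independent copies of a block with variances $s_i$ is $\sum s_i\zeta_i$, where the $\zeta_i$ are i.i.d.\ with a law depending only on $j$. Its cumulants of order $l$ are fixed multiples of $\sum s_i^l$. Hence \emph{the distance vectors of the two types have the same moments up to order $M$}.

\subsubsection*{A tuning block.}
We identify a multi-index $\alpha=(\alpha_{uv})_{u<v}$ with a loopless multigraph on $[j]$. For a density $\psi$, put
\[
\mu_\alpha(\psi)=\int z(y)^\alpha\prod_{u=1}^j\psi(y_u)\,dy .
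\]
This depends only on the isomorphism class of $\alpha$ and is multiplicative over its components. Let $\mathcal A$ be the set of isomorphism classes of connected multigraphs with between $2$ and $k$ vertices and at most $M$ edges. The next lemma, proved in the Appendix, says that their moments can be moved independently.

\begin{lemma}\label{lem:tune}
There are an integer $b$ and positive log-concave densities $\psi_\theta$ on $\R^b$, indexed by $\theta$ in a closed ball around $0$ in $\R^{\mathcal A}$, such that
\[
\mu_\alpha(\psi_\theta)=\mu_\alpha(\psi_0)+\theta_\alpha\qquad(\alpha\in\mathcal A).
\]
The functions $\psi_\theta-\phi$ are smooth, supported in the unit ball, and continuous in $\theta$ in the $C^2$ norm. The family depends only on $k$ and $M$.
\end{lemma}

The tuning block is $\sqrt s$ times a vector with density $\psi_\theta$.

\subsubsection*{The top of the density.}
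Let $N=d-M(m+k)-b$, so that $N\sim d$. For $0\le\ell\le m$, write points of $\R^{d+\ell}$ as $(x,y)\in\R^N\times\R^B$, where $B=d+\ell-N=O(m)$. Let $g=e^{-U}$ be the joint density on $\R^B$ of $m+k-\ell$ blocks of type A, $\ell$ blocks of type B and one tuning block, all independent. Let $\phi_*$ be the $\mathcal N(0,\frac43I_N)$ density.

We want the top of our density to be a multiple of $\phi_*(x)g(y)$ and the rest to be $\phi$. To join them, we widen the tails of $g$. Let $\tilde U$ be the supremum of the affine functions tangent to $U$ at points of the ball $\mathcal Y=\{\|y\|\le\sqrt sR\}$. Then $\tilde g=e^{-\tilde U}$ is log-concave, $\tilde g\ge g$, and $\tilde g=g$ on $\mathcal Y$. Define
\begin{equation}\label{eq:def}
f^\circ(x,y)=\min\big\{\phi(x,y),\ \lambda\,\phi_*(x)\tilde g(y)\big\},\qquad \lambda=(4/3)^{N/2}e^{-N/10}.
\end{equation}
As a minimum of log-concave functions, $f^\circ$ is log-concave. Note that $\lambda$ does not depend on $\ell$ or $\theta$.

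\begin{lemma}\label{lem:shape}
For $\sigma$ small enough:
\begin{itemize}
\item[(i)] $\int_{\R^B\setminus\mathcal Y}\tilde g\le e^{-R^2/5}$;
\item[(ii)] $f^\circ(x,y)=\lambda\phi_*(x)g(y)$ whenever $\|x\|^2\le3N/4$ and $y\in\mathcal Y$;
\item[(iii)] $\int(1+\|x\|^2+\|y\|^2)(\phi-f^\circ)$ is negligible.
\end{itemize}
\end{lemma}

\begin{proof}
Up to a bounded factor, $g$ is a centered normal density with variances between $cs$ and $s$. Hence $g(0)\le(C/s)^{B/2}$, $|U(0)|\le Cm\log d$, and $U\ge U(0)+R^2/3$ on the boundary of $\mathcal Y$. By convexity along rays, $\tilde U(y)\ge U(0)+R\|y\|/(3\sqrt s)$ outside $\mathcal Y$. Using $\|v\|\ge\|v\|_1/\sqrt B$, we bound the integral in (i) by
\[
C^m\int_{\|v\|>R}e^{-R\|v\|/3}\,dv\le C^me^{-R^2/4}\big(24\sqrt B/R\big)^B\le e^{-R^2/5}.
\]

On $\mathcal Y$ we have $\|\nabla U\|\le CR/\sqrt s$, so $\tilde U$ is Lipschitz with this constant on $\R^B$. By \eqref{eq:scales}, $\tilde U(y)=o(d)$ on the larger ball $\|y\|\le R$. For such $y$,
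\[
\log\frac{\lambda\phi_*(x)\tilde g(y)}{\phi(x,y)}=\frac18\Big(\|x\|^2-\frac45N\Big)+o(d).
\]
This gives (ii). It also shows that $f^\circ=\phi$ when $\|x\|^2\ge0.9N$ and $\|y\|\le R$. The complement of this set has negligible normal measure, and (iii) follows by the Cauchy--Schwarz inequality.
\end{proof}

Let $X^\circ$ have density $f^\circ/\int f^\circ$ and covariance $\Sigma$. We define $f_{\ell,\theta}\in\F_{d+\ell}$ as the density of $\Sigma^{-1/2}(X^\circ-\E X^\circ)$. By (iii), the quantities $1-\int f^\circ$, $\|\E X^\circ\|$ and $\|\Sigma-I\|$ are negligible. Since $f^\circ$ is continuous in $\theta$ and dominated by $\phi$, the map $\theta\mapsto f_{\ell,\theta}$ is continuous in $L^1$.

Put $f_0=f_{0,0}$, and let $r$ be the radius at which $f_0$ has edge probability $p$. We use this radius for all $f_{\ell,\theta}$. Since $f_0\le1$, the number $p$ is at most the volume of a ball of radius $r$, which is at most $(Cr/\sqrt d)^d$. Together with Lemma \ref{lem:geo}(i), this gives
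\begin{equation}\label{eq:r}
c\sigma^2d\le r^2\le C\sigma^2d,\qquad\text{and in particular } r^2=o(d).
\end{equation}

\section{Analysis for graphs on $k$ vertices}\label{sec:small}

Let $2\le j\le k$, and let $H$ be a connected graph on $[j]$. A configuration of $j$ points has graph $H$ exactly when its distance vector lies in the orthant
\[
O_H=\{z:\ z_e\le r^2\text{ for }e\in H,\ \ z_e>r^2\text{ for }e\notin H\}.
\]
Let $\omega$ be the density \eqref{eq:wishart} with $v=4/3$, and set
\[
Q_H(z)=\int_{O_H}\omega(t-z)\,dt,\qquad Q_H^+(z)=Q_H(z)+e^{-d}Q_H(0).
\]
Thus $Q_H(z)$ is the probability of $H$ when the $x$-coordinates have density $\phi_*$ and the $y$-coordinates have distance vector $z$. Let $\Omega$ be the set of $t\in\K$ with all entries at most $4k^2r^2$.

\begin{lemma}\label{lem:Q}
For $\sigma$ small enough:
\begin{itemize}
\item[(i)] If $z\in\K$ and $t+z\in\Omega$, then $\omega(t)\le\omega(t+z)$. Consequently $Q_H(z+z')\le Q_H(z)$ for $z,z'\in\K$.
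\item[(ii)] If $|\alpha|\le M+1$ and all $z_e\ge-r^2$, then $|\partial^\alpha Q_H(z)|\le C\sigma^{-2|\alpha|}Q_H^+(z)$.
\end{itemize}
\end{lemma}

\begin{proof}
Since $H$ is connected, the triangle inequality gives $\K\cap(O_H-z)\subset\Omega$ whenever all $z_e\ge-r^2$.

(i) We may assume $\omega(t)>0$. Then the segment from $t$ to $t+z$ lies in $\Omega$. Along it the derivative of $\log\omega$ is
\[
\tr\Big(\big(\tfrac{N-j}2\Gamma^{-1}-\tfrac38I\big)\Gamma(z)\Big).
\]
This is nonnegative because $\Gamma\preceq Cr^2I$ on $\Omega$ and $r^2=o(d)$. For the second claim, write $Q_H(z+z')=\int_{\K\cap(O_H-z)}\omega(t-z')\,dt$ and apply the first.

(ii) Write $\omega=c_\omega\delta^\nu e^{-3\tr\Gamma/8}$ on $\K$, where $\nu=(N-j)/2$, $\delta=\det(\Gamma/r^2)$, and $c_\omega$ is the normalizing factor. Since $\nu$ is large, $\omega$ is of class $C^{M+1}$ on the whole space. On $\Omega$, the derivatives of $\delta$ of order $i\ge0$ are $O(r^{-2i})$. Also $\nu/r^2\le C\sigma^{-2}$ by \eqref{eq:r}. Hence $|\partial^\alpha\omega|\le C\sigma^{-2|\alpha|}\delta^{-|\alpha|}\omega$ on $\Omega$. Splitting the integral at $\delta=\delta_0$, for any $\delta_0\in(0,1)$, gives
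\[
|\partial^\alpha Q_H(z)|\le C\sigma^{-2|\alpha|}\Big(\delta_0^{-M-1}Q_H(z)+c_\omega r^{j(j-1)}\delta_0^{\nu-M-1}\Big).
\]
At the apex of $O_H$ we have $\Gamma=\frac12r^2I$. So $O_H\cap\Omega$ contains a ball of radius $cr^2$ on which $\delta\ge c$, and $Q_H(0)\ge c_\omega r^{j(j-1)}c^d$. A small constant $\delta_0$ now gives (ii).
\end{proof}

Let $T$ be the distance vector of $j$ independent copies of $m+k$ blocks of type A. Define
\[
\bar Q_H(z)=\E\,Q_H(T+z),\qquad q_H=\bar Q_H(0),\qquad a_{H,\alpha}=\frac{s^{|\alpha|}\,\partial^\alpha\bar Q_H(0)}{q_H}.
\]
By Lemma \ref{lem:Q}(ii), $\log Q_H^+$ is $C\sigma^{-2}$-Lipschitz where all $z_e\ge-r^2$. As $\E\|T\|\le Cms$, Jensen's inequality gives $\E Q_H^+(T)\ge e^{-Cm\eta}Q_H(0)$. Therefore, for small $\sigma$,
\begin{equation}\label{eq:qH}
Q_H(0)\le e^mq_H,\qquad |\partial^\alpha\bar Q_H(z)|\le C\sigma^{-2|\alpha|}q_H\quad(z\in\K,\ |\alpha|\le M+1).
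\end{equation}
The second bound follows from the first and Lemma \ref{lem:Q}. In particular, the coefficients $a_{H,\alpha}$ with $|\alpha|\le M$ are bounded.

Let $F_{\ell,H}(\theta)$ be the probability that $j$ points drawn from $f_{\ell,\theta}$ have graph $H$, divided by $\lambda^jq_H$. The next lemma approximates it by a polynomial in $\theta$ that does not depend on $\ell$.

\begin{lemma}\label{lem:expand}
We have $F_{\ell,H}(\theta)=\Phi_H(\theta)+O(d^{-k^3-2})$, where
\[
\Phi_H(\theta)=\sum_{|\alpha|\le M}\frac{a_{H,\alpha}}{\alpha!}\,\mu_\alpha(\psi_\theta).
\]
\end{lemma}

\begin{proof}
Let $P_\ell=\int Q_H(z(y))\prod_ug(y_u)\,dy$ be the probability of $H$ under the density $\phi_*(x)g(y)$. Then $P_0$ is the mean of $\bar Q_H$ at the distance vector of the tuning block. Hence $P_0\le q_H$, and Taylor's formula with \eqref{eq:qH} gives $P_0/q_H=\Phi_H(\theta)+O(\eta^{M+1})$.

Next we change the type of one block at a time. Let $\zeta$ and $\zeta'$ be the distance vectors of a block of type A and of type B, and fix $z\in\K$. Their moments agree up to order $M$, and their moments of order $M+1$ are $O(s^{M+1})$. By Taylor's formula and Lemma \ref{lem:Q},
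\[
|\E Q_H^+(z+\zeta')-\E Q_H^+(z+\zeta)|\le C\eta^{M+1}Q_H^+(z),
\]
and $\E Q_H^+(z+\zeta)\ge(1-C\eta)Q_H^+(z)$. Take for $z$ the contribution of all other blocks and average. Each change then multiplies $P_\ell+e^{-d}Q_H(0)$ by $1+O(\eta^{M+1})$. There are at most $d$ changes, so \eqref{eq:scales} and \eqref{eq:qH} give
\begin{equation}\label{eq:Pl}
P_\ell/q_H=\Phi_H(\theta)+O(d^{-k^3-2})=O(1).
\end{equation}

It remains to pass to $f_{\ell,\theta}$. The map $\Sigma^{-1/2}$ changes squared distances by a negligible proportion. So, in terms of the distance vector $z$ before this map, the event that the graph is $H$ lies between two events $\{z+\kappa\in O_H\}$, where $\kappa$ is deterministic and $\|\kappa\|/\sigma^2$ is negligible. Let $I_\kappa$ be the integral of $\lambda^{-j}\prod_uf^\circ(x_u,y_u)$ over such an event. By \eqref{eq:def},
\[
I_\kappa\le\int Q_H(z(y)+\kappa)\prod_u\tilde g(y_u)\,dy .
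\]

For a lower bound, restrict to $y\in\mathcal Y^j$ and to centroids $\bar x$ with $\|\bar x\|^2\le0.7N$. On the event, $\|x_u-\bar x\|\le2kr=o(\sqrt N)$, so Lemma \ref{lem:shape}(ii) applies to every point. Under $\phi_*$ the centroid is independent of $z(x)$, and its coordinates have variance $4/(3j)\le2/3$. Hence
\[
I_\kappa\ge(1-e^{-cd})\int_{\mathcal Y^j}Q_H(z(y)+\kappa)\prod_ug(y_u)\,dy .
\]

In both bounds, dropping $\kappa$ changes $Q_H$ by a negligible multiple of $Q_H^+(z(y))$. Moreover $Q_H^+\le2Q_H(0)\le2e^mq_H$ on $\K$. By Lemma \ref{lem:shape}(i), the region outside $\mathcal Y^j$ therefore contributes at most $Ce^{m-R^2/5}q_H$, under $\tilde g$ or under $g$. Thus $(I_\kappa-P_\ell)/q_H$ is negligible. So is $1-\int f^\circ$, and the lemma follows from \eqref{eq:Pl}.
\end{proof}

To correct the remaining error, we must move the probabilities of all connected graphs independently, at a cost polynomial in $d$. These probabilities can differ by exponential factors, and different graphs can have almost the same typical configuration. We avoid computing them by using the isoperimetric inequality for log-concave measures; see Lov\'asz and Simonovits \cite{LS}. It states that if a finite measure $\pi$ has a log-concave density on a convex body of diameter $L$, then every measurable subset $E$ has boundary measure at least $(2/L)\min\{\pi(E),\pi(E^c)\}$.

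\begin{lemma}\label{lem:invert}
Let $\mathbf A_j$ be the square matrix $(a_{H,S})$, where $H$ and $S$ range over the connected simple graphs on $[j]$. Then $\mathbf A_j$ is invertible and $\|\mathbf A_j^{-1}\|\le Cd^{k^2}$.
\end{lemma}

\begin{proof}
Put $\bar\omega(t)=\E\,\omega(t-T)$. Each variance of type A occurs $m+k\ge j$ times in $T$. So $\bar\omega$ is a convolution of densities of the form \eqref{eq:wishart}, and is log-concave. It is of class $C^{M+1}$ and is supported in $\K$. By Lemma \ref{lem:Q}(i), it also satisfies $\bar\omega(t)\le\bar\omega(t+z)$ when $z\in\K$ and $t+z\in\Omega$.

Fix real numbers $c_H$. Let $\chi$ equal $c_H/q_H$ on $O_H$ for connected $H$, and zero on the orthants of disconnected graphs. Then
\[
I(z):=\sum_Hc_H\frac{\bar Q_H(z)}{q_H}=\int\chi(t)\,\bar\omega(t-z)\,dt .
\]
For any simple graph $S$ on $[j]$, with $|S|$ edges, let $L_S=\{t:t_e=r^2\text{ for }e\in S\}$. Define $\chi_S$ on $L_S$ recursively: $\chi_\emptyset=\chi$, and $\chi_{S+e}$ is the jump of $\chi_S$ as $t_e$ increases through $r^2$. The order of the edges does not matter, and $\chi_S$ is constant on each open orthant of $L_S$. If $\chi_S(t)\ne0$, then $t$ is in the closure of $O_H$ for some connected $H$. Thus $\chi_S\bar\omega$ vanishes unless $t\in\K$ and all $t_e\le k^2r^2$. Integration by parts gives
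\[
\partial^SI(0)=\int_{L_S}\chi_S\,\bar\omega .
\]
Let $J_S=\int_{L_S}|\chi_S|\,\bar\omega$, so that $J_\emptyset=\sum_H|c_H|$. We claim that
\begin{equation}\label{eq:recursion}
J_S\le\mathbf 1\{S\text{ is connected}\}\,|\partial^SI(0)|+Cr^2\sum_{e\notin S}J_{S+e}.
\end{equation}

If $S$ is complete, then $L_S$ is a point and this is clear. Otherwise let $\tau$ be a median of $\chi_S$ for the measure $\bar\omega$ on $L_S\cap\Omega$. This convex body has diameter at most $Cr^2$. Applying the isoperimetric inequality to the level sets of $\chi_S$ and integrating over the levels, we get
\[
\int_{L_S\cap\Omega}|\chi_S-\tau|\,\bar\omega\le Cr^2\sum_{e\notin S}J_{S+e}.
\]
The triangle inequality bounds $J_S$ by $|\partial^SI(0)|$ plus twice the left side. This proves \eqref{eq:recursion} for connected $S$.

If $S$ is disconnected, split $[j]$ into two nonempty parts with no edge of $S$ between them. Let $z^*\in\K$ equal $2r^2$ on the pairs separated by the split and $0$ on the others. Translation by $z^*$ maps $\{t\in L_S\cap\Omega:\chi_S(t)\ne0\}$ into $\{t\in L_S\cap\Omega:\chi_S(t)=0\}$, and does not decrease $\bar\omega$. So we may take $\tau=0$, which proves \eqref{eq:recursion} in this case too.

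Now iterate \eqref{eq:recursion} from $S=\emptyset$. Since $r^2/s\le Cd^2$, we obtain
\[
\sum_H|c_H|\le C\sum_{S\text{ connected}}r^{2|S|}|\partial^SI(0)|
\le Cd^{k^2}\sum_{S\text{ connected}}\Big|\sum_Hc_Ha_{H,S}\Big| .
\]
This holds for all $(c_H)$, and the lemma follows.
\end{proof}

\begin{proof}[Proof of the first part of Theorem \ref{thm:example}]
Set $\theta_\alpha=0$ whenever $\alpha$ has a multiple edge. Then $\theta$, $\Phi=(\Phi_H)$ and $F_\ell=(F_{\ell,H})$ are all indexed by the isomorphism classes of connected simple graphs with $2$ to $k$ vertices. Let a superscript $(j)$ denote the entries for graphs on $j$ vertices, viewed as a vector on labeled graphs. By Lemma \ref{lem:tune} and the multiplicativity of $\mu_\alpha$,
\[
\Phi^{(j)}(\theta)-\Phi^{(j)}(0)=\mathbf A_j\theta^{(j)}+\Pi_j(\theta^{(2)},\ldots,\theta^{(j-1)}).
\]
Here $\Pi_j$ collects the disconnected $\alpha$. It is a polynomial of bounded degree, with bounded coefficients and no constant term. The matrix $\mathbf A_j$ commutes with relabeling, so its inverse preserves label-invariant vectors. Solving for $j=2,\ldots,k$ in turn with Lemma \ref{lem:invert}, we obtain a continuous map $\Theta$ on the ball $\|v\|\le d^{-k^3-1}$ with
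\[
\Phi(\Theta(v))=\Phi(0)+v,\qquad\|\Theta(v)\|\le Cd^{k^3}\|v\|=o(1).
\]

By Lemma \ref{lem:expand}, the continuous map $v\mapsto v-F_\ell(\Theta(v))+F_0(0)$ has values of size $O(d^{-k^3-2})$, so it maps this ball into itself. Brouwer's theorem gives a fixed point, and hence a parameter $\theta_\ell$ with $F_\ell(\theta_\ell)=F_0(0)$. Put $f_\ell=f_{\ell,\theta_\ell}$ for $1\le\ell\le m$.

Every connected graph on at most $k$ vertices now has the same probability under $f_\ell$ as under $f_0$. In particular the edge probability is $p$. The probability that $G_k$ contains a given set of edges is a product, over the components of that set, of sums of such probabilities. By inclusion--exclusion, the law of $G_k(f_\ell,p)$ does not depend on $\ell$.
\end{proof}

\section{Graphs on $n$ vertices}\label{sec:large}

The following lemma and the bound $\rho\le4^{d+m}p$ of Lemma \ref{lem:geo}(i) complete the proof of Theorem \ref{thm:example}. We compare laws through their logarithms in a convolution algebra, as in Kerstan's method for Poisson approximation \cite{Ker}. The bound by spanning trees is of the kind used for cumulants by F\'eray, M\'eliot and Nikeghbali \cite{FMN}.

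\begin{lemma}\label{lem:tv}
Let $G_n$ and $G_n'$ come from two random geometric graph models. Suppose that in each model a ball with the connection radius has probability at most $\rho$. If $G_k$ and $G_k'$ have the same law, then $\TV(G_n,G_n')\le8n(12n\rho)^k$ for all $n$.
\end{lemma}

\begin{proof}
We may assume that the bound is less than one, so that $2en\rho\le1/2$. Consider the commutative Banach algebra $\ell^1$ over the isomorphism classes $[G]$ of finite graphs, with disjoint union as the product.

Call a partition $\pi$ of the vertices of $G$ admissible if its parts induce connected graphs. Let $G_\pi$ be the disjoint union of these graphs. Let $G/\pi$ be the simple graph on the parts in which two parts are adjacent if $G$ has an edge between them. Then
\[
[G]=\sum_{\pi\text{ admissible}}[G_\pi]\sum_{E\subset E(G/\pi)}(-1)^{|E|},
\]
because the inner sum vanishes unless $\pi$ is the partition into components. Let $u(G)$ be the same double sum restricted to sets $E$ that connect all the parts. Grouping terms by the components of $E$ gives
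\begin{equation}\label{eq:cluster}
[G]=\sum_{\mathcal P}\prod_{V\in\mathcal P}u(G[V]),
\end{equation}
where $\mathcal P$ runs over all partitions of the vertex set.

Penrose's inequality \cite{Pen} states that, for any graph, the sum of $(-1)^{|E|}$ over its connected spanning subgraphs is at most its number of spanning trees in absolute value. So $\|u(G)\|$ is at most the number of pairs consisting of an admissible $\pi$ and a spanning tree of $G/\pi$. Each such pair arises by contracting some edges of a spanning tree of $G$. A fixed tree on $i$ vertices is present with probability at most $\rho^{i-1}$. By Cayley's formula,
\[
\frac{n^i}{i!}\,\E\|u(G_i)\|\le\frac{n^i}{i!}\,2^{i-1}i^{i-2}\rho^{i-1}\le n(2en\rho)^{i-1}.
\]

Let $P$ be the law of $[G_\nu]$, where $\nu$ is Poisson with mean $n$. Graphs induced on disjoint vertex sets are independent, so \eqref{eq:cluster} and the exponential formula give
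\[
P=e^L,\qquad L=-n+\sum_{i\ge1}\frac{n^i}{i!}\,\E\,u(G_i).
\]
Likewise $P'=e^{L'}$. The terms with $i\le k$ agree, so $\|L-L'\|\le4n(2en\rho)^k\le1$. Hence
\[
\|P-P'\|=\|P(1-e^{L'-L})\|\le e^{\|L-L'\|}-1\le8n(2en\rho)^k .
\]
By exchangeability, forgetting labels does not change $\TV(G_i,G_i')$. This distance is nondecreasing in $i$, and $\PP\{\nu\ge n\}\ge1/2$. Therefore
\[
\|P-P'\|=2\sum_i\PP\{\nu=i\}\TV(G_i,G_i')\ge\TV(G_n,G_n'). \qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
The quantity $d\,p^{1/d}$ increases with $d$, and it equals $D_n^{1-\gamma/\beta+o(1)}$ when $d\sim D_n$. So both statements about $\Delta_n$ follow from Theorem \ref{thm:upper}.

For the lower bound, fix $k>1/(\gamma-1)$, and put $m=\lceil D_n^{1-\gamma/\beta-\epsilon/2}\rceil$ and $d=D_n-m$. For large $n$, Theorem \ref{thm:example} applies with $\epsilon/4$ in place of $\epsilon$. It gives models in the dimensions $d,\ldots,D_n$ whose graphs are within total variation distance $n^{1-k(\gamma-1)+o(1)}=o(1)$ of the first one.

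Let $t=D_n^{1-\gamma/\beta-\epsilon}$. Any value of $\hat d_n$ is within $t$ of at most $2t+1$ of these dimensions. So the probability of an error of at most $t$, averaged over the $m+1$ models, is at most $(2t+1)/(m+1)+o(1)\to0$.
\end{proof}

\section*{Appendix: proofs of Lemmas \ref{lem:geo} and \ref{lem:tune}}

Let $X$ have density $f\in\F_d$, and let $v_r$ be the volume of a ball of radius $r$.

\begin{proof}[Proof of Lemma \ref{lem:geo}(i)]
The ball of radius $\sqrt{2d}$ around $0$ has probability at least $1/2$. It can be partitioned into at most $(1+4\sqrt{2d}/r)^d$ sets of diameter at most $r$. By the Cauchy--Schwarz inequality, $p\ge\frac14(1+4\sqrt{2d}/r)^{-d}$, which is the first claim.

A ball of radius $r$ can be partitioned into $5^d$ sets of diameter at most $r$. The same argument therefore gives $p_\triangle\ge5^{-d}p_\wedge$ and $w_d\ge5^{-d}$. In particular, $\Lambda\le d\log5$.

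Let $h(x)=\PP\{\|X-x\|\le r\}$. Then $p_\wedge=\E h(X)^2\ge p^2$. The function $h$ is log-concave. If its maximum is at $x_0$, then $h((x+x_0)/2)^2\ge\rho\,h(x)$. Integrating,
\[
\rho\,v_r\le2^d\int h^2\le2^dv_r\,\PP\{\|X_1-X_2\|\le2r\}\le4^dv_r\,p .
\]
The last step holds because the density of $X_1-X_2$ is even and log-concave, and so is nonincreasing along rays.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:geo}(ii)]
Put
\[
\Psi(u,v)=\frac{\int f(x)f(x+u)f(x+v)\,dx}{\int f^3}.
\]
By H\"older's inequality, $\Psi\le1$. If $U_1,U_2$ are independent and uniform in the ball of radius $r$, then
\[
\frac{p_\triangle}{w_d\,p_\wedge}=\frac{\E\{\Psi(U_1,U_2)\mid\|U_1-U_2\|\le r\}}{\E\,\Psi(U_1,U_2)}.
\]
So it suffices to bound $\E\Psi(U_1,U_2)$ from below for an arbitrary rotation-invariant joint law with $\|U_1\|,\|U_2\|\le r$.

Take $f$ upper semicontinuous and let $V=\log(\max f/f)$. We first recall the known bounds $V(0)\le\E V(X)\le d$; compare Fradelizi \cite{Fra}. The first is Jensen's inequality. For the second, dilate about a mode and use convexity to get $\int e^{-tV}\le t^{-d}\int e^{-V}$ for $0<t<1$. Thus $(1-t)\E V(X)\le\log\E e^{(1-t)V(X)}\le-d\log t$, and we let $t\uparrow1$.

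Let $K=\{V\le2d\}$, a convex body with $0$ in its interior, and let $\|\cdot\|_K$ be its gauge. If $1<t<\|x\|_K$, then $2d<V(x/t)\le V(x)/t+d$. Hence $\|x\|_K\le\max(1,V(x)/d)$, and $\E\|X\|_K\le2$. For a unit vector $e$, one-dimensional log-concavity gives $\E\langle X,e\rangle_+\ge c$. Since $\langle x,e\rangle_+\le\|x\|_K\max_K\langle\cdot,e\rangle$, it follows that $K$ contains a ball $B(0,c)$.

Log-concavity also gives
\begin{equation}\tag{A.1}\label{eq:shrink}
f((1-t)x+u)\ge e^{-2dt}f(x)\qquad(0\le t<1,\ u\in tK).
\end{equation}
Replacing $x$ by $(1-t)x$ in the definition of $\Psi$, we find
\[
\Psi(u,v)\ge(1-t)_+^d\,e^{-6dt},\qquad t=\|u\|_K+\|v\|_K .
\]

We now use a theorem of Bizeul and Klartag \cite[Theorem 1.5 and Corollary 1.6]{BK}, since sharpened in \cite{Biz}. For an isotropic log-concave $X$ in dimension $d\ge2$, a standard normal $Z$ and any gauge, it gives $\E\|Z\|_K\le C\log d\;\E\|X\|_K$. For $d=1$ we use $K\supset B(0,c)$ instead. By rotation invariance,
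\[
\bar t:=\E\|U_1\|_K+\E\|U_2\|_K\le Cr\log(2d)/\sqrt d .
\]
The function $(1-t)_+^de^{-6dt}$ is convex, so $\E\Psi\ge e^{-8d\bar t}$ if $\bar t\le1/2$. Together with $\Lambda\le d\log5$, this shows that $\Lambda\le Cd\min(1,\bar t)$ in all cases. Part (i) completes the proof.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:geo}(iii)]
This part does not use \cite{BK}. It adapts the classical bound on the surface area of a convex body in terms of its inradius. Let $L_y=\{f^3>y\}$, a convex set, and let $S(L_y)$ be its surface area. By \eqref{eq:shrink},
\[
(1-t)L_y+B(0,ct)\subset L_{ye^{-6dt}} .
\]
By Steiner's formula, the left side has volume at least $(1-t)^d(\operatorname{vol}L_y+ct\,S(L_y))$. Integrating over $y$ and letting $t\downarrow0$ gives $c\int_0^\infty S(L_y)\,dy\le7d\int f^3$.

The volume of $L_y\setminus(L_y-u)$ is at most $\|u\|$ times the volume of the projection of $L_y$ onto $u^\perp$. By Cauchy's formula, the mean of the latter over a uniform direction is at most $S(L_y)/(2\sqrt d)$. Hence, for $i=1,2$,
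\[
\E\int\big(f^3(x)-f^3(x+U_i)\big)_+\,dx\le Cr\sqrt d\int f^3 .
\]
A product of three nonnegative numbers is at least the cube of the smallest, so $\E\Psi\ge1-Cr\sqrt d$. When $d\,p^{1/d}$ is small, part (i) gives $r\sqrt d\le Cd\,p^{1/d}$, and the claim follows.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:tune}]
The first step follows the proof by Erd\H{o}s, Lov\'asz and Spencer \cite{ELS} that densities of connected graphs are independent. For $a\in\R^\nu$, a symmetric $\nu\times\nu$ matrix $Z$ with zero diagonal, and $\alpha\in\mathcal A$ on $j$ vertices, put
\[
h_\alpha(a,Z)=\sum_{\iota:[j]\to[\nu]}\ \prod_ua_{\iota(u)}\prod_{u<v}Z_{\iota(u)\iota(v)}^{\alpha_{uv}} .
\]
Take $\nu=k$. The monomial $a_1\cdots a_j\prod Z_{uv}^{\alpha_{uv}}$ occurs in $h_{\alpha'}$ if and only if $\alpha'$ is isomorphic to $\alpha$. So no nontrivial linear combination of the $h_\alpha$ is constant. Hence there are $|\mathcal A|$ points $(a,Z)$ at which the partial derivatives of $h=(h_\alpha)$ together span $\R^{\mathcal A}$.

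Since the multigraphs are connected, $h$ is additive over the blocks of a block diagonal $Z$. Use these $|\mathcal A|$ points as blocks. Add one more index, with a zero row in $Z$, whose weight makes $\sum a_i=1$; it does not affect $h$. With $b=k|\mathcal A|$ and $\nu=b+1$, the restriction of $h$ to $\{\sum a_i=1\}$ thus has a surjective differential at some point. As $h$ is polynomial, this holds on a dense set.

The squared distance matrices of nondegenerate simplices $y_1,\ldots,y_{b+1}$ in $\R^b$ form an open set of matrices $Z$, and the $y_i$ can be chosen to depend smoothly on $Z$. For such $Z$, the number $h_\alpha(a,Z)$ is the moment $\mu_\alpha$ of the signed measure $\sum a_i\delta_{y_i}$. For any signed measure of total mass one on $\R^b$, expanding the squared distances expresses $(\mu_\alpha)_{\alpha\in\mathcal A}$ as a fixed polynomial map $\mathsf P$ of its ordinary moments of orders $1,\ldots,2M$. By the chain rule, $\mathsf P$ has a surjective differential at some point, and hence on a dense set.

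Monomials are linearly independent on the unit ball. So there are smooth functions $\varphi_i$, supported in this ball, that are dual to the monomials of degree at most $2M$. Omit the one dual to the constant. For $t$ near $0$, the function $\phi+\sum t_i\varphi_i$ is a positive density. It is log-concave, since $-\log\phi$ has Hessian $I$, and its moments are those of $\phi$ shifted by $t$. Choose such a $t$ at which the differential of $\mathsf P$ is surjective. The implicit function theorem gives the family $\psi_\theta$.
\end{proof}

\end{document}
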